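# Run-Time Analysis of Active Learning with a Lying Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Query bounds for automata learning usually assume that every response of the teacher is true. How many additional queries does a false response cost?

Wißmann's coalgebraic proof principle bounds the run-time of a learner as long as all responses are consistent with the target. We strengthen it to a principle that counts inconsistent responses and is sound and complete for every game type.

We then extend his bound for $L^\#$ to teachers who lie. A deterministic polynomial-time algorithm learns every Mealy machine with $n$ states and $k$ inputs within
$$\mathcal O\big(kn^2+n\log m+\ell\,(n+\log m)\big)$$
queries. Here $m$ bounds the length of counterexamples, and $\ell$ bounds the number of false outputs and false counterexamples. The learner knows none of $n$, $m$ and $\ell$. For $k\ge2$, we show that learners with polynomial-size hypotheses need $\Omega(n)$ queries per lie. When only queries are counted, we determine the optimal price of a lie as $(1+o(1))\,n$ for a wide range of hypothesis sizes.

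## 1 Introduction

Angluin [2] cast the inference of an automaton as a game. A learner asks for the outputs of individual words and proposes hypotheses, which the teacher accepts or refutes by a counterexample. With the counterexample analysis of Rivest and Schapire [16], algorithms such as $L^\#$ [19] win within $\mathcal O(kn^2+n\log m)$ queries.

Wißmann [20] treats the learners in such games as coalgebras. His main theorem says that a learner which is *step-bounded* by a function $b$ finds each concept $d$ within $b(d)$ rounds against every teacher. For $L^\#$ he derives the bound
$$B=(k+1)\,n(n+1)+(n+1)\lceil\log_2m\rceil+1. \tag{1}$$
In these statements, a concept counts as found once a single response contradicts it. They therefore give no guarantee after one faulty test of the system under learning. The usual remedy is to repeat queries and vote. Against $\ell$ adversarial faults, this requires knowing $\ell$ and multiplies the bound by $\Theta(\ell)$.

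We remove the assumption of truthfulness from both results, at additive cost:

1. We grade responses by penalties and prove that a learner satisfies a bound $b(d)+\sigma(d)\,\ell$ *if and only if* it has a suitable rank function (Theorem 3.6). Wißmann's main theorem is a special case of one direction. Its own converse fails (Example 4.1).
2. For each integer $1\le r\le k$, we give a polynomial-time learner for Mealy machines that needs at most
$$\big(k+r-\tfrac12\big)n^2+\big(k+r+\tfrac72+\lceil\log_2m\rceil\big)n+1+\ell\Big(80\,\frac kr\,n+3\lceil\log_2m\rceil\Big)$$
queries (Theorem 5.1). For $r=1$ and $n\ge7$, this is at most $B+\mathcal O(\ell(kn+\log m))$. For $r=k$, it gives the bound in the abstract.
3. With hypotheses of polynomial size, $\Omega(n\ell)$ queries are necessary (Corollary 5.7). For a learner that knows $n$ and has unlimited computing time, we also determine the optimal constant (Theorem 5.9).

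The gain lies in the tolerance of lies: for $\ell=0$ we claim no asymptotic improvement. Unlike those in [20], our proofs have not been machine-checked.

## 2 Key Ideas & Natural Number Guessing

In the running example of [20], the learner guesses a secret $d\in\mathbb N$ and hears `correct`, `too-high` or `too-low`. Suppose that the last two responses may be false.

**Example 2.1 (Walking learner).** In state $q\in\mathbb N$, initially $0$, the learner guesses $q$. It moves to $q+1$ on `too-low` and to $\max(q-1,0)$ on `too-high`. A true response lowers $1+|q-d|$ by one, and a lie raises it by at most one. With $\ell$ lies, the game thus lasts at most $1+d+2\ell$ rounds.

This measure of progress depends on the secret and can move in both directions. Section 3 turns the argument into a general principle.

For automata, a lie can do more harm. It can make two words appear to reach different states, and exploring the spurious state costs about $kn$ queries.

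> *How can a learner limit this damage without knowing how many states or lies there are?*

We combine three ideas. First, the learner confirms $r$ times that a new state differs from each old state. Among $N$ words, at least $N(N-n)/(2n)$ pairs reach the same true state. So the number of lies needed for a large basis grows quadratically, just like the cost of exploring it.

Second, all other observations are trusted until they are used to justify a new state. Each contradiction found on the way is charged to a lie of its own.

Third, the learner starts afresh once it has seen enough contradictions to pay for all the work that it discards.

## 3 Generic Games with Lies

We use the following notions from [20].

- A *game type* is a functor $F\colon\mathsf{Set}\times\mathsf{Set}\to\mathsf{Set}$.
- A *learner* has sets $C$ and $R$, an initial state $q_0\in C$, and a map $c\colon C\to F(R,C)$.
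- A *teacher* has a set $T$, an initial state in $T$, and maps $\alpha_{R,X}\colon F(R,X)\to(R+X\times T)^T$ natural in $R$ and $X$.

Fix a set $\mathbb D$ of concepts. For $Z\in F(R,X)$ and $Y\subseteq X$, write $Z\models\!\forall\,Y$ if $Z$ lies in the image of $F(R,Y\hookrightarrow X)$.

### 3.1 Graded Game Semantics

**Definition 3.1.** Let $G=(\mathbb N\cup\{\infty\})^{\mathbb D}$. A *graded semantics* is a family of maps $[\![-]\!]\colon F(R,X)\to F(R,G\times X)$ with $F(R,\mathrm{pr}_2)\circ[\![-]\!]=\mathrm{id}$.

Each response thus has a penalty $g(d)$ for each concept $d$. We use $0$ for true responses, $1$ for lies and $\infty$ for responses that are ruled out. The semantics of [20] attaches a set $K\subseteq\mathbb D$ instead. We identify it with the penalty that is $0$ on $K$ and $\infty$ elsewhere.

A round from states $(q,\tau)\in C\times T$ evaluates $\alpha([\![c(q)]\!])(\tau)$. A value in $R$ ends the game. Any other value consists of a penalty and the next pair of states. Since acceptance ends the game, it is the one response that the learner has to trust.

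**Definition 3.2.** For $\ell\in\mathbb N$, a concept $d$ is *$\ell$-possible after $t$ rounds* if none of these rounds ends the game and their penalties satisfy $g_1(d)+\dots+g_t(d)\le\ell$.

Let $b\colon\mathbb D\to[1,\infty)$ and $\sigma\colon\mathbb D\to[0,\infty)$. A learner *has the bound* $(b,\sigma)$ if, for every teacher and all $d,\ell,t$,
$$d\text{ is $\ell$-possible after $t$ rounds}\quad\Longrightarrow\quad t+1\le b(d)+\sigma(d)\,\ell.$$
We call $\sigma$ the *price of a lie*.

Hence a teacher who lies at most $\ell$ times about $d$ must accept within $b(d)+\sigma(d)\ell$ rounds. The same learner has to work for all $\ell$.

### 3.2 Characterizing Learner Run-Time

**Definition 3.3.** An element $x\in X$ is a *move* of $Z\in F(R,X)$ if $\alpha_{R,X}(Z)(\tau)=(x,\tau')$ for some teacher and some of its states $\tau,\tau'$. A *path* from $q\in C$ is a finite sequence $(g_1,q_1),\dots,(g_t,q_t)$ whose first entry is a move of $[\![c(q)]\!]$ and whose $(i+1)$-th entry is a move of $[\![c(q_i)]\!]$.

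**Lemma 3.4.**

1. If $Z\models\!\forall\,Y$, then every move of $Z$ lies in $Y$.
2. Every nonempty path from $q_0$ is the beginning of the game against some teacher.

*Proof.* (1) Write $Z=F(R,\iota)(Z')$ for the inclusion $\iota\colon Y\hookrightarrow X$. By naturality, $\alpha(Z)(\tau)$ is the image of $\alpha(Z')(\tau)\in R+Y\times T$ under the inclusion.

(2) Let the $i$-th of the $t$ moves be made by $\alpha^i$ in state $\tau_i$. Define a teacher on $\{1,\dots,t\}$ with initial state $1$. In state $i$, it evaluates $\alpha^i(-)(\tau_i)$ and replaces the teacher's successor state, if there is one, by $\min(i+1,t)$. This family is natural because every $\alpha^i$ is. ∎

**Definition 3.5.** A *$(b,\sigma)$-rank* is a map $\rho\colon C\times\mathbb D\to[1,\infty]$ such that $\rho(q_0,d)\le b(d)$ and
$$\rho(q',d)+1\le\rho(q,d)+\sigma(d)\,g(d) \tag{2}$$
for all $q$, all $d$ and all moves $(g,q')$ of $[\![c(q)]\!]$ with $g(d)<\infty$.

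**Theorem 3.6.** For every game type and graded semantics, a learner has the bound $(b,\sigma)$ if and only if it has a $(b,\sigma)$-rank.

*Proof.* Let $\rho$ be a rank and let $d$ be $\ell$-possible after $t$ rounds. Applying (2) to each round gives
$$1+t\le\rho(q_t,d)+t\le b(d)+\sigma(d)\ell.$$

Conversely, assume the bound and put
$$\rho(q,d)=\sup\Big(1+t-\sigma(d)\sum_{i=1}^t g_i(d)\Big),$$
where the supremum ranges over all paths from $q$ with finite penalties at $d$. The empty path shows $\rho\ge1$. Prepending a move to the paths from $q'$ shows (2). By Lemma 3.4(2), each nonempty path from $q_0$ occurs in a game, so the bound applies to it with $\ell=\sum_i g_i(d)$. Together with $b(d)\ge1$, this gives $\rho(q_0,d)\le b(d)$. ∎

In [20], a learner is *step-bounded* by $b\colon\mathbb D\to\mathbb N$ if there are maps $\mathsf{tick}\colon C\to\mathbb N$ and $\mathsf{allows}\colon C\to2^{\mathbb D}$ as follows. One has $\mathsf{allows}(q_0)=\mathbb D$, and every $d\in\mathsf{allows}(q)$ satisfies $\mathsf{tick}(q)<b(d)$ and
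$$[\![c(q)]\!]\models\!\forall\,\{(K,q')\mid d\in K\Rightarrow d\in\mathsf{allows}(q')\text{ and }\mathsf{tick}(q)<\mathsf{tick}(q')\}.$$

**Remark 3.7.** Given these data, let $\rho(q,d)=b(d)-\mathsf{tick}(q)$ for $d\in\mathsf{allows}(q)$, and $\rho(q,d)=\infty$ otherwise. By Lemma 3.4(1), this is a $(b,0)$-rank. So $d$ is not possible after $b(d)$ rounds, which is the main theorem of [20].

## 4 Case Study: Natural Number Guessing

In Example 2.1, the map $\rho(q,d)=1+|q-d|$ is a rank for $b(d)=1+d$ and $\sigma=2$. Even without lies, ranks apply to more learners than step-boundedness does.

**Example 4.1.** Let the learner guess $1,3,5,\dots$ until it hears `too-high`. It then enters a fixed state $q^*$, from which it guesses $0,2,4,\dots$. It finds every $d$ within $d+2$ rounds, so it has a rank for this bound.

However, it is not step-bounded by any function. The true responses for $d=2j$ lead to $q^*$ in $j+1$ rounds. This would force $\mathsf{tick}(q^*)\ge j+1$ for every $j$.

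## 5 Case Study: Automata Learning

Fix an input alphabet $A$ of size $k\ge1$ and an output alphabet $O$. For a Mealy machine $M$ and $w\in A^+$, let $M(w)$ be the last output on $w$.

Words $u,u'\in A^*$ are *equivalent* for $f\colon A^+\to O$ if $f(uv)=f(u'v)$ for all $v\in A^+$. An $n$-state machine has at most $n$ equivalence classes. Conversely, if $f$ has finitely many classes, they are the states of a machine computing $f$.

We use the game type called Version 1 in [20],
$$F(R,X)=A^+\times X^O+\mathsf{Mealy}\times R\times X^{A^+}.$$
Concepts are pairs $(M,m)$ with $m\ge1$, and the penalties are as follows.

- The answer $o$ to an output query $w$ has penalty $1$ if $o\ne M(w)$, and $0$ otherwise.
- A counterexample $w$ to $H$ has penalty $\infty$ if $|w|>m$. Otherwise it has penalty $1$ if $H(w)=M(w)$, and $0$ if not.

### 5.1 A Learner for Mealy Machines

Fix an integer $1\le r\le k$. The algorithm $L^\#_r$ takes its candidate sets and its four rules from $L^\#$ [19], and its binary search from [16]. It adds the confirmation, deletion and restart mechanisms.

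**Data.** The learner keeps a set $S$ of *nodes*. It also keeps a *root row* and one *row* for each $(s,a)\in S\times A$. Nodes are labelled by words, and labels may repeat. The root has label $\varepsilon$, and row $(s,a)$ has the label of $s$ followed by $a$. In concatenations, nodes and rows stand for their labels. A non-root row may *store an output*. A row may be *pinned* to a node with the same label.

A *record* consists of a word, an output and a score. It is created with score $1$ from one answer to an output query. To *check* a record, the learner asks its word again. If the answer is the recorded output, the score rises by one. Otherwise the score falls by one and an *alarm* is raised. A record *dies* when its score reaches $0$.

Records are used in two ways.

- A *witness* for an unpinned row $u$ and a node $s$ consists of a suffix $v\in A^+$ and records for $uv$ and $sv$ with different outputs.
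- Any two distinct nodes $s,s'$ have a *separator*. It consists of a suffix $v\in A^+$ and records for $sv$ and $s'v$ with different outputs.

The *candidates* of an unpinned row are the nodes for which it has no witness. A pinned row has no witnesses, and its only candidate is the node it is pinned to.

A record is either *private* to one witness or *owned* by a node $s$. An owned record may be shared, but it occurs only on the side of $s$ in witnesses and separators.

When a private record dies, its witness is removed. When an owned record dies, its owner is *deleted*. This removes the node, its $k$ rows, and all witnesses and separators involving them. A row pinned to the deleted node becomes unpinned.

**Rules.** The learner applies the first rule that fits.

**(R1)** *Some row $u$ has no candidate.* Its witnesses contain $2|S|$ distinct records. The *gain* of such a record is its current score minus its score at the start of this rule application. Keep checking a record of least gain, until a record dies or all gains equal $r$.

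In the latter case, *promote* $u$. Create a node $s'$ with the label of $u$. For each old node $s$, turn the witness for $u$ and $s$ into the separator of $s'$ and $s$. Its two records are now owned by $s'$ and $s$, respectively. Pin $u$ to $s'$.

**(R2)** *Some non-root row stores no output.* Ask its label and store the answer.

**(R3)** *Some row $u$ has two candidates $s,s'$.* Let $v$ be the suffix of their separator. Ask $uv$ and make a private record of the answer. It differs from at least one record of the separator, say that of $s$. These two records become a witness for $u$ and $s$.

**(R4)** *Otherwise* every row has exactly one candidate. Let $H$ have state set $S$ and start in the candidate of the root. Its $a$-transition from $s$ is given by the stored output and the candidate of row $(s,a)$. Submit $H$.

Given a counterexample $w=a_1\cdots a_j$, let $s_i$ be the state of $H$ after $i$ letters. Let $u_0$ be the root, and let $u_i$ be row $(s_{i-1},a_i)$ for $i\ge1$. Put $v_i=a_{i+1}\cdots a_j$ and $z_i=u_iv_i$. Then $z_0=w$, and $z_j$ is the label of $u_j$, which stores $H(w)$. For $i<j$, the candidate of $u_i$ is $s_i$, and $z_{i+1}=s_iv_i$. Ask $z_0$ and $z_j$.

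- (a) If the answers agree, raise an alarm and erase the output stored in $u_j$.
- (b) If they differ, use binary search to find an $i<j$ for which $z_i$ and $z_{i+1}$ have received different answers. This takes at most $\lceil\log_2j\rceil$ more queries. If $u_i$ is pinned, raise an alarm. Otherwise, make private records of these two answers and store them as a witness for $u_i$ and $s_i$, with suffix $v_i$.

**Phases.** A phase begins with $S=\emptyset$, so its first step promotes the root without a query. Let $P$ count the promotions and $x$ the alarms of the current phase. As soon as an alarm results in
$$2x\ge rP,$$
the learner *restarts*. It does not process any death caused by this alarm. It discards all data and begins a new phase.

**Theorem 5.1.** Write $n=|M|$ and $L=\lceil\log_2m\rceil$, and let
$$\Phi(z)=\big(k+r-\tfrac12\big)z^2+\big(k+r+L+\tfrac72\big)z.$$
The learner $L^\#_r$ has the bound
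$$b(M,m)=\Phi(n)+1,\qquad\sigma(M,m)=80\,\frac kr\,n+3L.$$
While $(M,m)$ is $\ell$-possible, its hypotheses have at most $n+\ell/r$ states and its computing time is polynomial in $k,n,m,\ell$.

For the proof, let $(M,m)$ be $\ell$-possible after $t$ rounds. Cut off the run once the $t$-th response has been processed, and consider one phase. Let $\lambda$ be its number of lies. Let $P$, $x$ and $D$ be its numbers of promotions, alarms and deletions, and let $N=P-D$ be the final size of $S$.

**Lemma 5.2.** We have $x\le\lambda$, $\;rD\le x\le rP$ and $D\le N$.

*Proof.* We assign pairwise disjoint sets of responses to the alarms, each containing a lie.

Call a response *supporting* for a record if it created the record or raised its score. Scores never become negative. Hence the failed checks of a record can be matched injectively with its supporting responses. Each matched pair gives two different outputs for one word. No response belongs to two records.

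An application of (R4) that raises an alarm creates no record, so its responses are still unassigned. In case (a), take the counterexample, the answers for $z_0$ and $z_j$, and the response stored in $u_j$. If all four were true, then
$$M(w)=M(z_j)=H(w)\ne M(w).$$
The stored response is erased and so is never taken again. In case (b), take the two different answers. Since $u_i$ is pinned, $z_i$ and $z_{i+1}$ are the same word. This proves $x\le\lambda$.

A record has score greater than $r$ when it becomes owned. Each deletion thus requires more than $r$ alarms on the record that dies, and so $rD\le x$.

No alarm before the last caused a restart. Hence $2(x-1)<rP$, which gives $x\le rP$. Finally, an alarm that led to a deletion did not cause a restart. Just after each deletion we therefore have $rD\le x<rP/2$. Since $P$ never decreases, $D\le P/2$ holds at the end, that is, $D\le N$. ∎

**Lemma 5.3.** With $y=\lambda/r$, we have $N\le n+y$ and $N(N-n)\le2ny$.

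*Proof.* Let $E$ count the unordered pairs of nodes in the final set $S$ whose labels are equivalent for $M$. For such a pair, consider the application of (R1) that created the younger node. The witness against the older node has two records with different outputs, although their words have the same true output. One record is therefore false, and it was confirmed at least $r$ times in that application.

Different pairs concern different applications or different records. Thus $rE\le\lambda$.

There are at most $n$ classes, so $E\ge N-n$. By Cauchy–Schwarz, also $E\ge(N^2/n-N)/2$. ∎

**Lemma 5.4.** The phase contains at most $\Phi(P)+x(2P+L+6)+D(3kP+1)$ queries.

*Proof.* We count rule by rule.

*(R1).* An application with $x'$ alarms makes exactly $\Gamma+2x'$ checks, where $\Gamma$ is the sum of the final gains. No gain exceeds $r$. So the $i$-th promotion has $\Gamma\le2(i-1)r$. At most one application is interrupted by the restart or the cut, and it has $\Gamma\le2Pr$.

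Every other application ends in a death. Let $\nu\ge0$ be the largest value taken by the least gain during this application. Only records of least gain are checked, so no gain exceeds $\nu+1$. The dying record once had gain at least $\nu$ and ends with negative gain. Hence $x'\ge\nu+1$ and $\Gamma\le(2P-1)x'$.

In total, (R1) makes at most $rP(P+1)+(2P+1)x$ queries.

*(R2).* The phase creates $kP$ non-root rows and erases at most $x$ outputs. This gives at most $kP+x$ queries.

*(R3).* Each query creates a witness, so we count witnesses by their fate.

At the end there are $kN+1$ rows. Each node still has its pinned row, unless that row is among the $kD$ removed ones. So at most $(k-1)N+1+kD$ rows are unpinned, and they hold at most $(k-1)P^2+P+kDP$ witnesses.

At most $P(P-1)/2$ witnesses became separators. At most $x$ were removed by the death of a private record. Each deletion removed at most $kP+1$ witnesses against the node and at most $kP$ witnesses of its rows. The total is at most
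$$\big(k-\tfrac12\big)P^2+\tfrac12P+x+D(3kP+1).$$

*(R4).* An application makes at most $L+3$ queries. Unless the cut intervenes, it raises an alarm or leaves a row without candidates. In the second case (R1) follows, and promotes a row or raises an alarm. The initial promotion does not arise in this way. So there are at most $(P-1)+x+1$ applications, with at most $(P+x)(L+3)$ queries.

Adding the four bounds proves the claim. ∎

*Proof of Theorem 5.1.* Fix a phase and let $y=\lambda/r$. We first note that for $\gamma\ge0$,
$$0\le z\le\min(y,\gamma N)\quad\Longrightarrow\quad zN\le(1+2\gamma)\,ny. \tag{3}$$
This is immediate for $N\le n$. Otherwise $zN=zn+z(N-n)\le ny+\gamma N(N-n)$, and Lemma 5.3 applies.

By Lemma 5.2, we have $P\le2N$, and we may use (3) with $(z,\gamma)=(D,1)$ and $(z,\gamma)=(x/r,2)$. This gives
$$DN\le3ny,\qquad DP\le6ny,\qquad xP\le10n\lambda.$$
Lemma 5.3 also gives $N^2=nN+N(N-n)\le n^2+3ny$. Hence
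$$P\le n+2y,\qquad P^2\le N^2+3DN\le n^2+12ny. \tag{4}$$

If the phase ends in a restart, then $P/2\le x/r\le y$. Now (3) with $(z,\gamma)=(P/2,1)$ improves (4) to
$$P\le2y,\qquad P^2\le2PN\le12ny. \tag{5}$$

Insert these estimates into Lemma 5.4. A phase ending in a restart has at most $\Delta$ queries, and any other phase has at most $\Phi(n)+\Delta$, where
$$\Delta=12(k+r)ny+(2k+2r+2L+7)y+(20n+L+6)\lambda+(18kn+1)y.$$
With $\kappa=k/r\ge1$ and $y\le\lambda$, we obtain
$$\Delta\le(30\kappa n+32n+2\kappa+16+3L)\,\lambda\le(80\kappa n+3L)\,\lambda.$$
Only the last phase can end without a restart, and all phases together contain at most $\ell$ lies. Therefore $t\le\Phi(n)+(80\kappa n+3L)\,\ell$.

The cut was arbitrary, so Lemma 5.3 bounds the size of every hypothesis. Labels have length at most $P\le n+2\ell$, and suffixes have length at most $m$. All data thus have polynomial size. The work between two queries is polynomial, counting a comparison of outputs as one step. ∎

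For $r=1$, the bound (1) satisfies $B-b(M,m)=n(n-7)/2+L$. So for $n\ge7$, the learner meets Wißmann's explicit bound against truthful teachers. For $r=k$ and $\log m=\mathcal O(n)$, it withstands $kn$ lies within $\mathcal O(kn^2)$ queries.

**Remark 5.5.** The query bound carries over to Version 2 of [20], where responses contain entire output words. Keep the last symbol of each answer. Cut each counterexample at the first reported output that differs from the hypothesis. If there is none, the response was a lie, and any one-letter word can be used. True responses remain true under this translation.

### 5.2 A Lower Bound

Let $k\ge2$ and $\{0,1\}\subseteq O$. Our teacher answers according to a large machine that a random small machine imitates well on every single word.

**Theorem 5.6.** Let $p$ be prime and let $\theta\ge1$ be an integer. Put $e=(k-1)\theta+1$ and $m=2p\theta e$. There is a stateless teacher with the following property for every learner and every $t$. If all hypotheses in the first $t$ rounds have fewer than $p^e$ states, then some $(M,m)$ with $|M|=p\theta$ is $\lfloor t/p\rfloor$-possible after $t$ rounds.

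*Proof.* Number the positions of a word from $0$. Let $\pi(w)\in\mathbb F_p^{A\times\mathbb Z_\theta}$ count, in coordinate $(a,j)$, the occurrences of $a$ at positions congruent to $j$ modulo $\theta$. Put $f(w)=1$ if $\pi(w)=0$, and $f(w)=0$ otherwise.

Fix a letter $a_0$. Let $w_1,\dots,w_e$ be the word $a_0^\theta$ and all words obtained from it by changing one letter. Each changed word has a nonzero coordinate that no other $w_i$ has, and $\pi(a_0^\theta)\ne0$. So the vectors $\pi(w_i)$ are linearly independent.

For $\mathbf i\in\{1,\dots,p\}^e$, put $u_{\mathbf i}=w_1^{i_1}\cdots w_e^{i_e}$. Then $f(u_{\mathbf i}u_{\mathbf j})=1$ exactly if $\mathbf i+\mathbf j\equiv0\pmod p$. A machine $H$ with fewer than $p^e$ states reaches the same state on $u_{\mathbf i}$ and $u_{\mathbf i'}$ for some $\mathbf i\ne\mathbf i'$. For $\mathbf j\equiv-\mathbf i$, it therefore differs from $f$ on $u_{\mathbf i}u_{\mathbf j}$ or on $u_{\mathbf i'}u_{\mathbf j}$. Both words have length at most $m$.

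The teacher returns such a word as its counterexample. It answers output queries by $f$ and accepts all larger hypotheses.

For $\xi\in\mathbb F_p^{A\times\mathbb Z_\theta}$, define $M_\xi$ on $\mathbb F_p\times\mathbb Z_\theta$ with initial state $(0,0)$. On input $a$, it moves from $(z,j)$ to $(z+\xi_{a,j},j+1)$. It outputs $1$ if the new first component is zero, and $0$ otherwise. Thus $M_\xi(w)=1$ exactly if $\langle\xi,\pi(w)\rangle=0$. For uniformly random $\xi$ and every $w$,
$$\Pr[M_\xi(w)\ne f(w)]\le1/p.$$

The game does not depend on $\xi$. A response of either kind concerns one word $w$, and it is a lie about $M_\xi$ only if $M_\xi(w)\ne f(w)$. The expected number of lies in $t$ rounds is therefore at most $t/p$. Some $\xi$ has at most $\lfloor t/p\rfloor$ of them. ∎

**Corollary 5.7.** Fix an integer $\gamma\ge1$, and let $n$ be sufficiently large in terms of $\gamma$. Consider any $\ell$ and any learner whose hypotheses have at most $(kn)^\gamma$ states. A teacher can force more than $n\ell/(2\gamma+2)$ queries while telling at most $\ell$ lies about some machine with at most $n$ states. Counterexamples of length at most $2(\gamma+1)kn$ suffice for these rounds.

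*Proof.* Put $\theta=\gamma+1$. By Bertrand's postulate, there is a prime $p$ with $n/(2\theta)<p\le n/\theta$. Since $p^{k-1}\ge kp/2$, we have
$$p^e\ge\big(kn/(4\theta)\big)^\theta>(kn)^\gamma$$
for $n>(4\theta)^\theta$. Moreover $2p\theta e\le2\theta kn$. Apply Theorem 5.6 with $t=p\ell$. ∎

For polynomially many lies, the hypotheses of $L^\#_k$ have polynomial size. Among such learners, its price $\mathcal O(n+\log m)$ is thus optimal up to a constant factor whenever $2(\gamma+1)kn\le m\le2^{\mathcal O(n)}$.

### 5.3 The Exact Price of a Lie

We now let the learner know $n\ge2$ and disregard computing time. Let $O\supseteq\{0,1\}$ be finite. The concepts form the finite set $\mathbb D_n$ of machines on $\{1,\dots,n\}$, and counterexamples may have any length.

Let $\sigma^*(n,h)$ be the infimum of all constants $\sigma$ such that some learner, using only hypotheses with fewer than $h$ states, has a bound $(b,\sigma)$ for some $b$. The key step is a converse to the construction above: an error probability noticeably below $1/n$ forces the imitated function to have a small machine.

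**Lemma 5.8.** Let $\mu$ be a distribution on $\mathbb D_n$. Suppose that $f\colon A^+\to O$ satisfies $\Pr_{M\sim\mu}[M(w)\ne f(w)]\le\eta$ for all $w$. If $f$ has at least $h$ equivalence classes, then
$$\eta\ge\frac{1-n/h}{n+2\log_2h}.$$

*Proof.* Take $h$ pairwise inequivalent words and split them recursively. For a set of at least two words, choose a suffix $v$ for which $u\mapsto f(uv)$ is not constant on the set. Separate the words with one particular value from the rest. Call the smaller part *light*, breaking ties arbitrarily. Each word lies in at most $\log_2h$ light parts.

Call $u$ *sound* for $M$ if $M(uv)=f(uv)$ at every split where $u$ is in the light part. Let $U$ be the number of sound words. By the union bound, $\mathbb E U\ge h(1-\eta\log_2h)$.

At least $U^2/(2n)-U/2$ unordered pairs of sound words reach a common state of $M$. On the other hand, fix a pair $u,u'$ that is split by $v$, with $u$ in the light part. If $u$ is sound and both words reach the same state, then
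$$M(u'v)=M(uv)=f(uv)\ne f(u'v).$$
This event has probability at most $\eta$. Taking expectations and using Jensen's inequality gives
$$\frac{\eta h^2}2\ge\frac{(\mathbb EU)^2}{2n}-\frac h2.$$
Multiply by $2n/h^2$ and use $z^2\ge2z-1$ for $z=\mathbb EU/h$. The result is $n\eta\ge1-2\eta\log_2h-n/h$. ∎

**Theorem 5.9.** For $h>n$,
$$\sigma^*(n,h)\le\frac{n+2\log_2h}{1-n/h}.$$
If $k\ge2$, then $\sigma^*(n,h)\ge p$ for every prime $p\le n$ with $h\le p^k$. In particular, for fixed $k\ge2$, if $h/n\to\infty$ and $h\le(n/2)^k$, then
$$\sigma^*(n,h)=(1+o(1))\,n.$$

*Proof.* Fix $0<\eta<(1-n/h)/(n+2\log_2h)$, so that $\eta<1/2$. We claim that for each distribution $\mu$ on $\mathbb D_n$, there is a query whose every response, apart from acceptance, is a lie about a set of machines of mass at least $\eta$.

If some word has no output of probability greater than $1-\eta$, ask that word. Otherwise each word $w$ has a unique such output $f(w)$. By Lemma 5.8, a machine with fewer than $h$ states computes $f$. Submit this machine. Every counterexample is then a lie with probability greater than $1-\eta\ge\eta$. This proves the claim.

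Now apply the weighted majority update [14] with a parameter $0<\beta<1$. The learner's state is a distribution $\mu$ of full support, initially uniform. It asks the query from the claim. It multiplies by $1-\beta$ the weight of each machine about which the response is a lie, and then normalizes. The total weight before normalization is at most $1-\beta\eta\le\exp(-\beta\eta)$. Hence
$$\rho(\mu,M)=1+\frac{\ln(1/\mu(M))}{\beta\eta}$$
is a rank for
$$b=1+\frac{\ln|\mathbb D_n|}{\beta\eta},\qquad\sigma=\frac{-\ln(1-\beta)}{\beta\eta}.$$
Apply Theorem 3.6, let $\beta\to0$, and let $\eta$ approach its upper limit. This gives the upper bound.

For the lower bound, use Theorem 5.6 with $\theta=1$ and $t=p\ell$, padding the machines with unreachable states. Every bound $(b,\sigma)$ must satisfy $p\ell+1\le\max_Mb(M)+\sigma\ell$ for all $\ell$. So $\sigma\ge p$.

Finally, the largest prime $p\le n$ exceeds $n/2$, and it equals $(1-o(1))n$ by the prime number theorem. ∎

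Some limit on the hypotheses is essential here. Without one, the same learner can use $\eta=1/2$, because the product of all machines in $\mathbb D_n$ computes the majority output. A lie then costs only a constant number of queries, as is familiar from weighted majority.

## 6 Related Work

The closest work is Wißmann's [20], which supplies the notions of game type, learner and teacher. Rank functions go back to Floyd [11] and have coalgebraic forms [1, 12]. Inequality (2) and the completeness argument follow the pattern of progress measures for energy games [5]. Theorem 3.6 adapts that pattern to teachers given by natural transformations.

Faulty teachers have been studied in several models. Angluin, Kriķis, Sloan and Turán [3] allow wrong membership answers on an adversarial set of words, with true counterexamples, and study polynomial-time learnability. Ron and Rubinfeld [17] treat persistent random errors. These models are incomparable with ours: we count a repeated lie each time, but we admit false counterexamples. Ferreira et al. [10] revise an observation tree after conflicts, using the most recent or most frequent answer, and evaluate this experimentally. They do not aim at adversarial faults. The lower bounds in [4, 13] concern truthful teachers. We know of no earlier polynomial-time automata learner with an optimal additive cost per lie.

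Counting false responses is the convention of search games with lies, where additive overheads are known for finding a number [7, 15]. DePavia et al. [8] study the recovery of a partition from faulty same-class queries. Three further ingredients of our proofs are standard: the weight update [14], random linear hashing [6], and the logarithmic bound on light edges in a tree [18]. The teacher of Theorem 5.6 follows the spirit of Angluin's approximate fingerprints [9].

## 7 Conclusions and Future Work

Ranks characterize all query bounds that are affine in the number of lies. For Mealy machines, the classical bound survives an unknown number of adversarial lies with an additive overhead. For polynomial-size hypotheses, the linear dependence of this overhead on $n$ is unavoidable.

Three questions remain open. Our lower bound does not account for the term $\ell\log m$, which matters only for extremely long counterexamples. We do not know whether the price $(1+o(1))n$ is attainable in polynomial time. Nor do we know whether one learner can combine the leading term $(k+\mathcal O(1))n^2$ with a price independent of $k$. It would also be worthwhile to add Theorems 3.6 and 5.1 to the Agda development of [20].
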